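# Two-Sided Error Estimates for Radial Basis Function Interpolation of Scattered Data in Several Variables

Claude

*Autonomous unpublished manuscript*

AMS classifications: 41A05, 41A25, 41A27, 41A63, 65D12

Keywords: Multivariate interpolation, inverse theorems, native spaces, Runge phenomenon, multiquadrics, Gaussians.

## Abstract

For a fixed function $f\in H^{(n+1)/2}(\mathbb R^n)$, $n\ge2$, consider the largest $L_2$ error of radial basis function interpolation over all infinite sets of centres with fill distance at most $h$ and separation at least $d\le h/(4n)$. For small $h$ we bound this error from above and from below by weighted integrals of $|\hat f|^2$. The two weights have the same explicit form. They differ by algebraic factors and in the position of two cut-off frequencies. The Fourier transform $\hat\psi$ of the basis function need only be positive, $C^1$ and radially nonincreasing, with a decay exponent that is eventually at least $n+1$.

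For Gaussians, multiquadrics and other infinitely smooth kernels with regularly decaying transform, convergence on all quasi-uniform sets turns out to be equivalent to $\int_{\|t\|\ge1}|\hat f(t)|^2\hat\psi(\varepsilon t)/\hat\psi(t)\,dt<\infty$ for all $\varepsilon>0$. This is the exact replacement for the dominance condition of Wu and Schaback. On bounded domains such as cubes and balls, the interpolants of a Lipschitz function by multiquadrics with parameter $c$ converge uniformly for all quasi-uniform sequences of centres if and only if the function extends holomorphically to the whole tube $\|\operatorname{Im}z\|<c/2$.

## 1 Introduction

Let $\psi(x)=\phi(\|x\|)$ be conditionally positive definite of order $q$ on $\mathbb R^n$. Given a finite set $X$ of centres which determines the polynomials of degree less than $q$, a function $f$ has a unique interpolant

$$s_Xf(x)=\sum_{x_j\in X}a_j\psi(x-x_j)+p(x),\tag{1.1}$$

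where $p$ is such a polynomial and $\sum a_j\delta_{x_j}$ annihilates all of them. Wu and Schaback [16] and Madych and Nelson [8] bounded the error by a power of the fill distance $h$ under the *dominance condition*

$$c_f^2:=\frac1{(2\pi)^n}\int|\hat f(t)|^2\,\hat\psi(t)^{-1}dt<\infty .\tag{1.2}$$

The closing remarks of [16] make a claim and pose a problem. The claim, given without proof, is that good convergence is impossible when the high frequencies of $f$ outweigh those of $\psi$, and that grids conceal this. The problem is to relax (1.2) in exchange for lower orders.

For kernels of finite smoothness and quasi-uniform centres much is known.

- Narcowich, Ward and Wendland [10] removed (1.2), at the price of a power of the mesh ratio. See [5] for a recent extension.
- Schaback [14] showed that the $L_2$ order doubles for very smooth $f$.
- Wenzel [15] proved sharp inverse and saturation theorems.

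For infinitely smooth kernels, (1.2) is unnecessary on infinite grids, as shown by Buhmann and Dyn [3] and by Hangelbroek, Madych, Narcowich and Ward [6]. In one variable there is a Runge theory due to Platte and Driscoll [13] and Platte [12]. In particular, [12] proves under mild conditions that interpolation by $1/(c^2+r^2)$ converges for functions analytic in the strip $|\operatorname{Im}z|<c/2$. These results might suggest that (1.2) is an artefact of the method. We show that for smooth kernels in several variables it is close to necessary.

Our goal is to determine the error for each individual $f$, as de Boor, DeVore and Ron [1] did for best approximation on grids. Let $\mathcal X(h,d)$ consist of the sets $X\subset\mathbb R^n$ which meet every closed ball of radius $h$ and whose points are at least $d$ apart. Interpolation on such sets is defined in Section 2. Put

$$E(f;h,d):=\sup_{X\in\mathcal X(h,d)}\|f-s_Xf\|_{L_2(\mathbb R^n)}.$$

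Write $\hat\psi(t)=\Psi(\|t\|)$, and for $\sigma\le\tau$ define

$$m_{\sigma,\tau}(t):=\begin{cases}\big(\Psi(\sigma)/\hat\psi(t)\big)^2,&\|t\|\le\sigma,\\ \Psi(\sigma)/\hat\psi(t),&\sigma\le\|t\|\le\tau,\\ \Psi(\sigma)/\Psi(\tau),&\tau\le\|t\|.\end{cases}\tag{1.3}$$

For $n\ge2$, $f\in H^{(n+1)/2}(\mathbb R^n)$ and under the assumptions (2.1) and (2.2) below, we prove

$$\int|\hat f|^2\,m_{\sigma_1,\tau_1}\,N_t^{-\nu}\,dt\ \le\ E(f;h,d)^2\ \le\ \int|\hat f|^2\,m_{\sigma_0,\tau_0}\,N_t^{\nu}\,dt,\tag{1.4}$$

where

$$\sigma_0=\frac{\pi}{2h},\qquad\sigma_1=\frac{\pi}{2(h-2nd)},\qquad\tau_0=\frac{C_n}d,\qquad\tau_1=\frac1{2d}.$$

The constants $\nu$ and $C_n$ depend only on $n$. The factor $N_t$ is the product of $h/d$, of $1+d\|t\|$, and of the largest decay exponent of $\Psi$ on $[1/h,1/d]$. For Gaussians and multiquadrics it is algebraic, while the weights (1.3) vary exponentially.

On a grid no frequency of $f$ is amplified. The middle line of (1.3) says that scattered centres amplify the frequencies between $1/h$ and $1/d$ by the very weight that appears in (1.2). Three consequences follow.

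a) Let $\Psi$ decay rapidly and regularly in the sense of (5.1). Then interpolation converges for every bounded mesh ratio $h/d$ if and only if

$$\int_{\|t\|\ge1}|\hat f(t)|^2\,\frac{\hat\psi(\varepsilon t)}{\hat\psi(t)}\,dt<\infty\qquad\text{for all }\varepsilon>0 .\tag{1.5}$$

Convergence is then faster than every power of $h$, so there are no lower algebraic orders to trade for (Theorem 5.3).

b) For multiquadrics and Lipschitz $f$ there is also an exact criterion on bounded domains such as cubes and balls, with the finite interpolants (1.1) and the uniform norm. However small the domain is, $f$ must be holomorphic in a tube around all of $\mathbb R^n$ (Theorem 6.4).

c) For Gaussians and multiquadrics, exponentially small perturbations of the cubic grid can cause exponential divergence for analytic $f$ (Theorem 7.1).

The upper bound in (1.4) combines the methods of [10] and [14] with Beurling's sampling theorem. The main new result is the lower bound. Its proof places the centres where $f$ crosses a large function $v$ of low frequency, so that the interpolant cannot tell $f$ from $v$. This idea was suggested by the sensitivity of multivariate interpolation near degenerate configurations, known from least interpolation [2] and from flat limits [4].

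## 2 Variational formulation

Throughout, $n\ge2$ and functions on $\mathbb R^n$ are real-valued. The *spectrum* of a function is the support of its Fourier transform, and $B_r(x)$ is a closed ball. We assume that $\Psi$ is positive and continuously differentiable on $(0,\infty)$, and that its decay exponent $D(r):=-r\Psi'(r)/\Psi(r)$ satisfies

$$D(r)\ge0\ \text{ for } r>0,\qquad D(r)\ge n+1\ \text{ for } r\ge r_0.\tag{2.1}$$

The parameters are restricted by

$$0<4nd\le h\le 1/(nr_0).\tag{2.2}$$

Sections 2 and 3 need only $h\le1/r_0$ in place of the last inequality. Set

$$D_*:=\max_{1/h\le r\le1/d}D(r),\qquad N:=D_*h/d,\qquad N_t:=N(1+d\|t\|),\qquad\rho:=\frac1{4D_*h}.$$

Then $N\ge24$, $\rho\le1/(12h)$, and $1/h\le\sigma_0-2\rho<\sigma_1<\tau_1<1/d-2\rho$. Moreover

$$|\log\Psi(r)-\log\Psi(r')|\le1\quad\text{if } r,r'\in[1/h,1/d],\ |r-r'|\le4\rho.\tag{2.3}$$

In Sections 2 to 4, constants $C$ depend only on $n$. We write $A\preceq B$ if $A\le N^\nu B$ with an exponent depending only on $n$.

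Let $W$ be the Sobolev space $H^{(n+1)/2}(\mathbb R^n)$ with the norm

$$\|g\|_W^2:=\frac1{(2\pi)^n}\int|\hat g|^2(1+d\|t\|)^{n+1}dt .$$

Sobolev's inequality, summed over the cubes $Q$ of a grid of width $\ell$, gives

$$\sum_Q\sup_Q|g|^2\le C\ell^{-n}\int|\hat g|^2(1+\ell\|t\|)^{n+1}dt.\tag{2.4}$$

For every $d$-separated set $X$ it follows that

$$|g|_X^2:=h^n\sum_{x\in X}|g(x)|^2\le C(h/d)^n\|g\|_W^2 .\tag{2.5}$$

Let $F:=\{g\in L_2: c_g<\infty\}$, and let $(\cdot,\cdot)_\phi$ be the inner product belonging to (1.2). If $1/h\le r\le1/d$ and $\|t\|\ge r$, then (2.1) gives

$$(1+d\|t\|)^{n+1}\le(2\|t\|/r)^{n+1}\le2^{n+1}\Psi(r)/\hat\psi(t).$$

Hence $F\subset W$, and for such $r$

$$\|g\|_W^2\le C\,\Psi(r)\,c_g^2\quad\text{if }\hat g=0\text{ on }B_r(0).\tag{2.6}$$

We fix an even Schwartz function $\omega\ge0$ with spectrum in $B_1(0)$, $\omega(0)=1$, and $\omega\ge1/2$ on $[-1,1]^n$.

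**Lemma 2.7** *If $u\in F$ vanishes on $X\in\mathcal X(h,d)$, then $\|u\|_2\preceq\Psi(\sigma_0)^{1/2}c_u$.*

**Proof.** We use Beurling's theorem in the form given in [11]: if $g$ is bounded with spectrum in $B_\sigma(0)$, and $\sigma h<\pi/2$, then $\|g\|_\infty\le\sup_X|g|/\cos(\sigma h)$.

Split $u=u_0+u_1$ into the parts with frequencies below and above $\sigma_0-2\rho$. Apply the theorem to $u_0\,\omega(\rho(\cdot-y))$ with $\sigma=\sigma_0-\rho$. Since $\cos(\sigma h)=\sin(\rho h)\ge1/(8D_*)$,

$$|u_0(y)|^2\le64D_*^2\sum_{x\in X}|u_0(x)|^2\,\omega(\rho(x-y))^2 .$$

Integration over $y$ gives $\|u_0\|_2\preceq|u_0|_X=|u_1|_X$. Thus $\|u\|_2\preceq\|u_1\|_W$ by (2.5). Now use (2.6) and (2.3). $\square$

**Lemma 2.8** *There is $C_n\ge1$ with the following property. Any data $y\in\ell_2(X)$ on a $d$-separated set $X$ are interpolated by a function $g$ with spectrum in $B_{\tau_0}(0)$, $\tau_0=C_n/d$, and $\|g\|_2^2\le Cd^n\sum|y_x|^2$.*

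**Proof.** For large $C_n$, the symmetric matrix $(\omega(\tau_0(x-x')))_{x,x'\in X}$ has unit diagonal and off-diagonal row sums at most $1/2$. Its inverse has norm at most $2$ on $\ell_2$. Let $g$ be the interpolating combination of the functions $\omega(\tau_0(\cdot-x))$. The sum of these functions is bounded and each has integral at most $Cd^n$, so the Cauchy–Schwarz inequality gives the bound. $\square$

By Lemma 2.7, the functions in $F$ that vanish on $X\in\mathcal X(h,d)$ form a Hilbert space under $(\cdot,\cdot)_\phi$. By Lemma 2.8 and (2.5), every $f\in W$ agrees on $X$ with some element of $F$. The projection theorem therefore gives a unique $s_Xf\in F$ which agrees with $f$ on $X$ and satisfies

$$(s_Xf,u)_\phi=0\quad\text{for all }u\in F\text{ vanishing on }X.\tag{2.9}$$

It depends linearly on $f$, and it minimizes $c_g$ among all interpolants $g\in F$.

**Remark.** This is the usual interpolant. Along finite sets exhausting $X$, the functions (1.1) converge to the minimal interpolant in the space of [8]. An element of that space which vanishes on $X$ lies in $L_2$, because the proof of Lemma 2.7 also works with a smooth frequency splitting and with $u_0$ of polynomial growth. So the two minimal interpolants coincide.

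## 3 Upper error bounds

Define $Lg$ by $\widehat{Lg}=\hat g/\hat\psi$. Then $(u,g)_\phi=\langle u,Lg\rangle_{L_2}$ whenever $u,g\in F$ and $Lg\in L_2$.

**Theorem 3.1** *Under (2.1) and (2.2), the right inequality of (1.4) holds for all $f\in W$.*

**Proof.** Split $f=f_0+f_1+f_2$ at the frequencies $\sigma_0$ and $\tau_0$, and put $e_i:=f_i-s_Xf_i$. Both $f_0$ and $f_1$ lie in $F$.

By (2.9) we have $c_{e_1}\le c_{f_1}$. Lemma 2.7 gives $\|e_1\|_2\preceq\Psi(\sigma_0)^{1/2}c_{f_1}$.

Again by (2.9), $c_{e_0}^2=(e_0,f_0)_\phi\le\|e_0\|_2\|Lf_0\|_2$. Lemma 2.7 gives $\|e_0\|_2\preceq\Psi(\sigma_0)\|Lf_0\|_2$.

Let $g$ interpolate $f_2$ as in Lemma 2.8. Then $\|g\|_2\le C\|f_2\|_W$, $c_g^2\le\|g\|_2^2/\Psi(\tau_0)$, and $s_Xf_2=s_Xg$. Therefore

$$\|e_2\|_2\le\|f_2\|_2+\|g\|_2+\|g-s_Xg\|_2\preceq\big(\Psi(\sigma_0)/\Psi(\tau_0)\big)^{1/2}\|f_2\|_W .$$

The bounds for $e_0$, $e_1$, $e_2$ correspond to the three lines of (1.3). $\square$

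## 4 Construction of centres for lower error bounds

Put $h':=h-2nd$, so that $\sigma_1=\pi/(2h')$. In any orthonormal coordinates, and for $d\le a\le h$, consider the grid and its dual

$$G:=a\mathbb Z^{n-1}\times2h'\mathbb Z,\qquad G^*:=\tfrac{2\pi}a\mathbb Z^{n-1}\times2\sigma_1\mathbb Z .$$

Let $0<\eta\le d/h$. An *$\eta$-perturbation* of a set moves each point by at most $\eta h$ parallel to the last axis. Every $\eta$-perturbation of $G$ lies in $\mathcal X(nh,d)$. If $a\le3d$, it lies in $\mathcal X(h,d)$, because

$$h'+\tfrac32\sqrt{n-1}\,d+d\le h .$$

Let $E_{G,\eta}(f)$ be the supremum of $\|f-s_Xf\|_2$ over all $\eta$-perturbations of translates of $G$. We abbreviate $E(f;h,d)$ to $E(f)$.

By Theorem 3.1, each operator $I-s_X:W\to L_2$ is bounded. So it may be taken inside the integral $f*k=\int k(y)f(\cdot-y)\,dy$ for $k\in L_1$. Both families of sets are translation invariant, and hence

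$$E(f*k)\le\|k\|_1E(f),\qquad E_{G,\eta}(f*k)\le\|k\|_1E_{G,\eta}(f).\tag{4.1}$$

The first lemma makes any function coincide on the centres with a function of low frequency.

**Lemma 4.2** *For $g\in W$ and $0<\eta\le d/h$ there is a function $v$ with spectrum in $B_{\sigma_1+\rho}(0)$ and $\|v\|_2\preceq\eta^{-1}\|g\|_W$ such that each of $g-v$ and $g+v$ vanishes on some $\eta$-perturbation of $G$.*

**Proof.** Take a grid of cubes $Q$ of width $1/\rho$ with midpoints $x_Q$, and set

$$\chi(x):=2\sum_Q\big(\sup_Q|g|\big)\,\omega(\rho(x-x_Q)).$$

Then $\chi\ge|g|$, and $\chi$ has spectrum in $B_\rho(0)$. Since $1/\rho=4Nd$, (2.4) gives $\|\chi\|_2\preceq\|g\|_W$. Put

$$v(x):=\eta^{-1}\chi(x)\sin(\sigma_1x_n).$$

Let $x\in G$. At the two points $x\pm\eta h'e_n$ the sine has opposite signs and modulus $\sin(\pi\eta/2)\ge\eta$. So $g-v$ is nonnegative at one of these points and nonpositive at the other, and it has a zero between them. The same holds for $g+v$. $\square$

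**Lemma 4.3** *Let $w(t):=\Psi(\sigma_1)/\hat\psi(t)$. For all $f\in W$,*

$$J^2:=\frac1{(2\pi)^n}\int|\hat f|^2\min(w^2,1)\,dt\preceq E(f)^2 .$$

**Proof.** Define $g\in F$ by $\hat g=\min(w,1/w)\hat f$. Then

$$\|g\|_W\le CJ,\qquad\Psi(\sigma_1)\|Lg\|_2\le J,\qquad\Psi(\sigma_1)\langle f,Lg\rangle=J^2 .$$

The first of these uses the inequality preceding (2.6).

Take $v$ from Lemma 4.2 with $a=d$ and $\eta=d/h$. Choose its sign so that $\langle f,Lv\rangle\le0$. Then $u:=g-v$ vanishes on some $X\in\mathcal X(h,d)$, and $\langle s_Xf,Lu\rangle=0$ by (2.9). With (2.3) we get

$$J^2\le\Psi(\sigma_1)\langle f,Lu\rangle=\Psi(\sigma_1)\langle f-s_Xf,Lu\rangle\le E(f)\,(J+C\|v\|_2)\preceq E(f)\,J .\qquad\square$$

Amplification comes from a much smaller choice of $\eta$.

**Lemma 4.4** *There is $\nu_1=\nu_1(n)$ with the following property. Let $1/h\le r\le1/d$. Suppose that the balls $B_\rho(\pm t_0+\gamma)$, $\gamma\in G^*$, are pairwise disjoint and lie in $\{\|t\|\ge r\}$. Put*

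$$\Lambda:=\big(\Psi(\sigma_1)/\Psi(r)\big)^{1/2},\qquad A:=N_{t_0}^{\nu_1},\qquad\eta:=2A/\Lambda .$$

*If $\eta\le d/h$, then every $f\in L_2$ with spectrum in $B_\rho(t_0)\cup B_\rho(-t_0)$ satisfies*

$$\Lambda\|f\|_2\le4A^2E_{G,\eta}(f).$$

**Proof.** In this proof $\preceq$ refers to powers of $N_{t_0}$. At first let $\eta\le d/h$ be arbitrary.

Lemma 4.2 with $g=f$ gives a function $v$ and an $\eta$-perturbation $X$ of $G$ on which $f=v$. The interpolant $s:=s_Xf$ is minimal, so

$$c_s\le c_v\preceq\eta^{-1}\Psi(\sigma_1)^{-1/2}\|f\|_2 .$$

Split $s=s_0+s_1$ at the frequency $r$. By (2.6),

$$\|s_1\|_W\preceq(\eta\Lambda)^{-1}\|f\|_2 .\tag{4.5}$$

For $g\in L_2$ with compact spectrum, Poisson's formula reads

$$2h'a^{n-1}\sum_{x\in G}g(x)f(x)=\frac1{(2\pi)^n}\sum_{\gamma\in G^*}\int\hat g(t+\gamma)\overline{\hat f(t)}\,dt .$$

By the hypothesis on the balls, the right side equals $\|f\|_2^2$ for $g=f$ and vanishes for $g=s_0$. Hence $u:=f-s_0$ satisfies

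$$\|f\|_2^2\le2|f|_G^2\le2|u|_G^2 .$$

On $X$ we have $u=s_1$. The mean value theorem gives

$$|u|_G\le|s_1|_X+\eta h\,|\partial_nu|_{X'},$$

where $X'$ is another $\eta$-perturbation of $G$. The spectrum of $u$ lies in $B_{2\|t_0\|}(0)$, so (2.5) yields

$$h|\partial_nu|_{X'}\preceq\|u\|_2\le E_{G,\eta}(f)+\|s_1\|_2 .$$

Combining these estimates with (2.5) and (4.5), we obtain

$$\|f\|_2\le N_{t_0}^{\nu_1}\Big(\frac{\|f\|_2}{\eta\Lambda}+\eta\,E_{G,\eta}(f)\Big),$$

where $\nu_1$ depends only on $n$. For $\eta=2A/\Lambda$ the first term on the right is $\|f\|_2/2$, and the assertion follows. $\square$

**Theorem 4.6** *Let $n\ge2$. There are $\nu$ and $C_n$, depending only on $n$, such that (1.4) holds for every $\Psi$ with (2.1), all $h,d$ with (2.2), and all $f\in H^{(n+1)/2}(\mathbb R^n)$.*

**Proof.** By Theorem 3.1 and Lemma 4.3, only the part $\|t\|\ge\sigma_1$ of the left integral remains.

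Take a smooth even $\theta\ge0$, supported in $[-1,1]^n$, whose integer translates sum to $1$. For $k\in\mathbb Z^n$ let $t_k:=\rho k/\sqrt n$ and

$$\hat f_k(t):=\big(\theta(\sqrt n\,t/\rho-k)+\theta(\sqrt n\,t/\rho+k)\big)\hat f(t).\tag{4.7}$$

Then $f_k$ is real and has spectrum in $B_\rho(t_k)\cup B_\rho(-t_k)$. By (4.1), $E(f_k)\le CE(f)$. Only indices with $T:=\|t_k\|\ge\sigma_1-\rho$ are needed.

Choose coordinates with $t_k=Te_1$. Since $n\ge2$, the first axis is one along which $G$ has spacing $a$. We choose $a$ as follows.

- If $T\le\pi/(2d)$, take $a=d$. The first coordinates of the points $\pm t_k+\gamma$ then have modulus at least $T$. Those belonging to different signs differ by at least $2T$.
- If $T>\pi/(2d)$, take $a\in[d,3d]$ with $Ta\in\pi/2+\pi\mathbb Z$. The first coordinates are then odd multiples of $\pi/(2a)>\tau_1$. Those belonging to different signs differ by at least $\pi/a$.

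In both cases the balls satisfy the hypothesis of Lemma 4.4 with $r:=\min(T,\tau_1)-\rho$, and $E_{G,\eta}\le E$. Let $\Lambda_k$ be the corresponding $\Lambda$.

If $2A/\Lambda_k\le d/h$, the lemma gives $\Lambda_k\|f_k\|_2\le4A^2E(f_k)$. Otherwise $\Lambda_k<2Ah/d$, while Lemma 4.3 and (2.3) give $\|f_k\|_2\preceq E(f_k)$. So in either case

$$\Lambda_k^2\|f_k\|_2^2\le N_{t_k}^{\nu_2}E(f)^2,\qquad\nu_2=\nu_2(n).$$

On $\|t\|\ge\sigma_1$ we have $|\hat f|^2\le C\sum_k|\hat f_k|^2$. On the part of the spectrum of $f_k$ in this region, $m_{\sigma_1,\tau_1}\le C\Lambda_k^2$ by (2.3), and $N_t\ge N_{t_k}/2$. Therefore

$$\int_{\|t\|\ge\sigma_1}|\hat f|^2m_{\sigma_1,\tau_1}N_t^{-\nu_2-n-1}dt\le C\,E(f)^2\sum_kN_{t_k}^{-n-1}.$$

Since $N_{t_k}=N+\|k\|/(4\sqrt n)$, the sum is at most $C$. A larger exponent $\nu$ absorbs the constants. $\square$

## 5 The dominance condition

We now assume that

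$$D\text{ is eventually nondecreasing},\qquad\log r=\mathcal O(D(r)),\qquad D(r)=\mathcal O(r^\beta)\tag{5.1}$$

as $r\to\infty$, for some $\beta>0$. This covers Gaussians and multiquadrics. It also covers non-analytic kernels with $\Psi(r)=\exp(-\sqrt r)$ or $\exp(-\log^2r)$ for large $r$.

We have $\log(\Psi(r')/\Psi(r))=\int_{r'}^rD(u)\,du/u$. So for $0<\varepsilon<1$ the quotient $\Psi(\varepsilon r)/\Psi(r)$ is eventually nondecreasing. Furthermore, for all $\varepsilon,k>0$ there is $\varepsilon'\in(0,\varepsilon)$ with

$$r^k\,\Psi(\varepsilon r)\le\Psi(\varepsilon'r)\quad\text{for large }r.\tag{5.2}$$

**Theorem 5.3** *Let $n\ge2$, assume (2.1) and (5.1), and let $f\in H^{(n+1)/2}(\mathbb R^n)$. The following are equivalent.*

*(a) For every $K\ge4n$, the error $E(f;h,h/K)$ stays bounded as $h\to0$.*

*(b) Condition (1.5) holds.*

*(c) For every $K\ge4n$ and $\delta>0$,*

$$E(f;h,h/K)^2=\mathcal O\left(\frac{\Psi(\pi/(2h))}{\Psi(\delta/h)}\right)\qquad(h\to0).$$

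*In this case $E(f;h,h/K)=\mathcal O(h^k)$ for every $k$.*

**Proof.** By (5.2), (c) implies the last assertion, and hence (a).

Assume (a), and let $0<\varepsilon<1$. Take $K\ge\max(4n,4\pi/\varepsilon)$. For large $R$ put $d=1/(4R)$ and $h=Kd$. Then $\tau_1=2R$ and $\sigma_1\le\pi/h\le\varepsilon R$. On the shell $R\le\|t\|\le2R$ we have $m_{\sigma_1,\tau_1}(t)\ge\hat\psi(\varepsilon t)/\hat\psi(t)$ and $N_t=\mathcal O(R^\beta)$. Theorem 4.6 gives

$$\int_{R\le\|t\|\le2R}|\hat f|^2\,\frac{\hat\psi(\varepsilon t)}{\hat\psi(t)}\,dt=\mathcal O(R^{\beta\nu}).$$

The exponent does not depend on $\varepsilon$. Applying the estimate with a smaller $\varepsilon'$ and using (5.2), we improve it to $\mathcal O(R^{-1})$. Summation over dyadic $R$ gives (b).

Assume (b). By (5.2), the integrals (1.5) remain finite when any power of $\|t\|$ is inserted. We may take $\delta<1$. Put $\varepsilon=\delta/(C_nK)$, so that $\varepsilon\tau_0=\delta/h$. For small $h$,

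$$m_{\sigma_0,\tau_0}(t)\le\frac{\Psi(\sigma_0)}{\Psi(\delta/h)}\cdot\frac{\hat\psi(\varepsilon t)}{\hat\psi(t)} .$$

For $\|t\|\le\tau_0$ this follows from $m_{\sigma_0,\tau_0}\le\Psi(\sigma_0)/\hat\psi$. For $\|t\|>\tau_0$ it follows from the monotonicity of $\Psi(\varepsilon r)/\Psi(r)$. On $\|t\|\le1$ we use the bound $\Psi(\sigma_0)/\Psi(1)$ instead.

Since $N_t=\mathcal O(h^{-\beta}(1+\|t\|))$, Theorem 3.1 gives (c) with an extra factor $h^{-\beta\nu}$. As $\delta$ is arbitrary, (5.2) removes this factor. $\square$

The estimates of [16] impose no separation on the centres. In that generality, (1.2) can be relaxed by at most a fixed number of derivatives.

**Theorem 5.4** *Let $n\ge2$, and assume (2.1) and $D(r)=\mathcal O(r^\beta)$ with $\beta\ge0$. Let $f\in H^{(n+1)/2}(\mathbb R^n)$. If $E(f;h,d)$ stays bounded as $d\to0$ for a single $h\le1/(nr_0)$, then*

$$\int|\hat f|^2\,\hat\psi^{-1}\,(1+\|t\|)^{-(\beta+1)\nu-1}dt<\infty .$$

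**Proof.** Take $d=1/(4R)$ with $R$ large. By Theorem 4.6, the integral of $|\hat f|^2/\hat\psi$ over $R\le\|t\|\le2R$ is $\mathcal O(R^{(\beta+1)\nu})$. Sum over dyadic $R$. $\square$

## 6 Multiquadrics on bounded domains

In this section $\phi(r)=\pm(c^2+r^2)^{\lambda/2}$ with $c>0$, $\lambda>-n$, $\lambda\notin\{0,2,4,\dots\}$ and $q>\lambda/2$. The sign is chosen to make $\hat\psi$ positive. Then $\Psi(r)=\mathcal O(r^{-n-\lambda})$ at zero and $\log\Psi(r)\sim-cr$ at infinity. Put

$$\mathcal T:=\{z\in\mathbb C^n:\|\operatorname{Im}z\|<c/2\}.$$

Let $\Omega$ be a bounded connected union of congruent open cubes of arbitrary orientation, for instance a cube or a ball. Centres now form finite subsets of $\Omega$, and $s_Xf$ is given by (1.1). A sequence $(X_i)$ is *quasi-uniform* if its fill distances $h_i$ in $\Omega$ tend to zero and its separation distances are at least a fixed multiple of $h_i$.

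We need three facts. The first is the minimum property [8]:

$$c_{s_Xf}\le c_g\quad\text{if }g=f\text{ on }X,\tag{6.1}$$

where $g$ is any sum of an element of $F$ and functions of the form (1.1).

The second is the exponential bound of Madych and Nelson [9], applied on each of the cubes. There is $b_0=b_0(\phi,q,\Omega)>0$ such that, for small fill distance $h$,

$$\sup_\Omega|g-s_Xg|\le e^{-2b_0/h}c_g\qquad(g\in F).\tag{6.2}$$

The third is that for compact $Z\subset\mathcal T$, every $s$ of the form (1.1) satisfies

$$\sup_Z|s|\le C_Z\big(c_s+\sup_\Omega|s|\big).\tag{6.3}$$

Indeed, for $|\mu|=q$ the derivative $s^{(\mu)}$ is the inverse transform of $(it)^\mu\hat s$. By the Cauchy–Schwarz inequality,

$$|s^{(\mu)}(z)|^2\le c_s^2\int\|t\|^{2q}e^{2\|t\|\|\operatorname{Im}z\|}\hat\psi(t)\,dt,$$

and the integral is locally bounded in $\mathcal T$. So on compact sets $s$ differs by $\mathcal O(c_s)$ from a polynomial of degree less than $q$. That polynomial is controlled by its values on $\Omega$.

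**Theorem 6.4** *Let $n\ge2$, let $\phi$ and $\Omega$ be as above, and let $f$ be Lipschitz continuous on $\Omega$. The following are equivalent.*

*(a) For every quasi-uniform sequence, the interpolants $s_{X_i}f$ are uniformly bounded on $\Omega$.*

*(b) $f$ is the restriction of a function holomorphic in $\mathcal T$.*

*(c) For every quasi-uniform sequence, $\sup_\Omega|f-s_{X_i}f|=\mathcal O(e^{-b_0/h_i})$.*

No growth condition occurs in (b). Translation invariance is now lost, so (4.1) is not available. Instead we repeat the crossing construction of Lemma 4.2 many times, driving the centres towards a parabola.

In any Cartesian coordinates, let $P=(P_2,\dots,P_n)$ consist of real polynomials of degree at most two, and put $\Gamma_P(\zeta):=(\zeta,P(\zeta))$. For real $\xi,y$ we have $\operatorname{Im}\Gamma_P(\xi+iy)=y\,\Gamma_P'(\xi)$. Hence $U_P:=\Gamma_P^{-1}(\mathcal T)$ is a simply connected neighbourhood of the real axis.

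**Lemma 6.5** *Assume (a). If $\Gamma_P(0)\in\Omega$, then the germ of $f\circ\Gamma_P$ at $0$ has a holomorphic extension $\Phi_P$ to $U_P$. Moreover, $\Phi_P(\zeta)$ is continuous in $(\zeta,P)$.*

**Proof.** Fix $P^0$ with $\Gamma_{P^0}(0)\in\Omega$. Choose a compact interval $I$ around $0$ and $0<\delta<c/2$ such that $B_{2\delta}(\Gamma_P(\xi))\subset\Omega$ for $\xi\in I$ and $P$ near $P^0$. Take simply connected domains with $I\subset U''\Subset U'\Subset U_{P^0}$. Restrict $P$ to so small a neighbourhood of $P^0$ that $\Gamma_P(U')$ stays in a compact subset of $\mathcal T$. All estimates below are uniform in these $P$.

*The centres.* Let $K\ge2n$ be a multiple of $8$, to be fixed later. Let $h$ be a power of $1/2$, small in terms of $K$. Define

$$Y:=\Omega\cap h(\mathbb Z^n+e_1/2),\qquad\Xi_h:=I\cap\{h(l+j/K): l,j\in\mathbb Z,\ |j|\le K/4\}.$$

For $\theta\in[-\delta,\delta]^{\Xi_h}$ put

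$$X_\theta:=Y\cup\{\Gamma_P(\xi)+\theta_\xi e_2:\xi\in\Xi_h\}.$$

Thus each of the added centres moves on its own segment. These sets have fill distance at most $2nh$ and separation at least $h/K$. Hence there is $M_K\ge1$ such that $|s_{X_\theta}f|\le M_K$ on $\Omega$ for all $\theta$, all $P$ and all small $h$. Otherwise we could select a quasi-uniform sequence violating (a).

*Two auxiliary functions.* Fix a Schwartz function $\chi$ with compact spectrum and $\chi\ge2$ on $\Omega$. Let

$$v(x):=(x_2-P_2(x_1))\cos(\pi x_1/h)\,\chi(x).$$

This function vanishes on $Y$. At the point $\Gamma_P(\xi)+ye_2$, with $\xi\in\Xi_h$ and $|y|\le\delta$, it has modulus at least $|y|$, and it changes sign with $y$.

Let $\omega_0$ be a Schwartz function with compact spectrum which equals $1$ at the origin and vanishes on the rest of $\mathbb Z^n$. Then

$$g:=\sum_{x\in Y}f(x)\,\omega_0((\cdot-x)/h)$$

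interpolates $f$ on $Y$ and is bounded independently of $h$. Both $v$ and $g$ have bounded $L_2$ norms and spectra of radius $\mathcal O(1/h)$. So

$$c_v,\ c_g\le e^{C_1/h},$$

where $C_1$ *does not depend on $K$*.

*The iteration.* We construct $\theta^i$ and $s_i:=s_{X_{\theta^i}}f$ for $0\le i\le h^{-2}$ with

$$\|\theta^i\|_\infty\le2^{-i}\delta,\qquad c_{s_i}\le(i+1)h^{-2}e^{C_1/h}.\tag{6.6}$$

For small $h$, the function $g+h^{-1}v-f$ vanishes on $Y$ and changes sign on every segment. Its zeros define $\theta^0$, and (6.1) gives (6.6) for $i=0$.

Suppose (6.6) holds for $i$. By (6.3), $|s_i|\le e^{2C_1/h}$ on any fixed compact subset of $\mathcal T$ when $h$ is small. For $x$ on one of the segments, consider $\zeta\mapsto s_i(x+\zeta e_2)$ on the disc $|\zeta|\le\delta$. It is bounded by $M_K$ on the real diameter. The two-constants theorem on the half discs bounds it by $M_K\exp(C|\operatorname{Im}\zeta|/h)$ for $|\zeta|\le\delta/2$. Cauchy's estimate on $|\zeta|\le h$ then gives $|\partial_2s_i(x)|\le CM_K/h$.

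So for small $h$, the function $f-s_i$ has Lipschitz constant at most $h^{-2}/3$ on the segments. It vanishes at $y=\theta_\xi^i$. At $y=\pm2^{-i-1}\delta$ its modulus is therefore at most

$$h^{-2}2^{-i-1}\delta\le h^{-2}|v| .$$

It follows that $s_i+h^{-2}v-f$ has a zero with $|y|\le2^{-i-1}\delta$ on each segment. It also vanishes on $Y$. These zeros define $\theta^{i+1}$, and (6.1) gives $c_{s_{i+1}}\le c_{s_i}+h^{-2}c_v$. This proves (6.6).

For the last index $i=h^{-2}$, the function $S_h:=s_i\circ\Gamma_P$ satisfies

$$|S_h|\le e^{2C_1/h}\ \text{ on }U',\qquad|S_h-f\circ\Gamma_P|\le e^{-1/(2h^2)}\ \text{ on }\Xi_h.\tag{6.7}$$

*Passage to the limit.* The set $\Xi_h\cap\Xi_{h/2}$ contains the points of $\Xi_h$ with $|j|\le K/8$. So its cardinality $J$ lies between $K|I|/(8h)$ and $2K|I|/h$. By (6.7) and Lagrange's formula, the polynomial interpolating $S_{h/2}-S_h$ on this set is bounded on $U'$ by

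$$2Je^{-1/(2h^2)}\,(K\operatorname{diam}U'/h)^J\le e^{-1/h}.$$

Subtracting this polynomial leaves a function with $J$ zeros in $I$ and modulus at most $3e^{4C_1/h}$ on $U'$. Divide it by the conformal maps of $U'$ onto the unit disc that vanish at these zeros. On $U''$ these maps are bounded by some $\varrho<1$, which depends only on $I$, $U'$ and $U''$. The maximum principle gives

$$|S_{h/2}-S_h|\le e^{-1/h}+3e^{4C_1/h}\varrho^{K|I|/(8h)}\quad\text{on }U''.$$

Now fix $K$ so large that the right side is at most $4e^{-1/h}$. Then $S_h$ converges uniformly on $U''$, and the limit is bounded uniformly in $P$. By (6.7) it equals $f\circ\Gamma_P$ at the dyadic points of $I$, and hence on all of $I$.

The domains $U''$ exhaust $U_{P^0}$, which gives the extension. Continuity in $(\zeta,P)$ follows from Vitali's theorem. $\square$

**Proof of Theorem 6.4.** Clearly (c) implies (a).

*(a) implies (b).* Apply Lemma 6.5 to lines parallel to the axes. Every point of $\Omega$ is then the midpoint of a cube on whose axis-parallel segments $f$ extends, with a uniform bound, to a fixed complex neighbourhood. The tensor Chebyshev coefficients of $f$ on this cube decay geometrically in their largest index. So $f$ is real analytic. This is S. Bernstein's argument for separately analytic functions.

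Place the origin in $\Omega$. Then $f$ is holomorphic in a complex ball $V\subset\mathcal T$ around $0$. Take any direction as the first axis, and use

$$P(\zeta)=\zeta x+\zeta^2y,\qquad x,y\in\mathbb R^{n-1}.$$

The function $\Phi(\zeta,x,y):=\Phi_P(\zeta)$ is continuous and holomorphic in $\zeta$. Near $\zeta=0$ it equals $f(\zeta,\zeta x+\zeta^2y)$, and so it satisfies

$$(\partial_{y_j}-\zeta\,\partial_{x_j})\Phi=0,\qquad1\le j\le n-1.\tag{6.8}$$

Pairing the left side with a test function of $(x,y)$ of small support gives a holomorphic function of $\zeta$ that vanishes near $0$. Thus (6.8) holds weakly wherever $\Phi$ is defined.

For $\operatorname{Im}\zeta>0$, the map $(\zeta,x,y)\mapsto z=(\zeta,\zeta x+\zeta^2y)$ is a diffeomorphism from the domain of $\Phi$ onto the half tube $\{z\in\mathcal T:\operatorname{Im}z_1>0\}$. The $n$ vector fields $\partial_{\bar\zeta}$ and $\partial_{y_j}-\zeta\partial_{x_j}$ are linearly independent and annihilate $z_1,\dots,z_n$. They therefore span the fields $\partial_{\bar z_j}$. So $\Phi$, as a function of $z$, solves the Cauchy–Riemann equations weakly and is holomorphic in the half tube. It agrees with $f$ on an open part of the convex intersection of the half tube with $V$, and hence on that whole intersection.

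The intersection of two such half tubes is convex, and it meets $V$ unless it is empty. So the extensions for different directions combine to a holomorphic function on $\mathcal T\setminus\mathbb R^n$. This is a tube over a punctured ball, which is connected since $n\ge2$. By Bochner's theorem [7, Theorem 2.5.10], a function holomorphic in a connected tube extends to its convex hull, which here is $\mathcal T$. The extension equals $f$ near $0$, and therefore on the connected set $\Omega$.

*(b) implies (c).* Let $b:=c/2$ and $0<\varepsilon<b/8$. We first construct, for all $k\ge1$, functions $g_k\in F$ with

$$\sup_\Omega|f-g_k|\le Ce^{-bk/4},\qquad c_{g_k}\le Ce^{3\varepsilon k},\tag{6.9}$$

where $C$ is independent of $k$.

Choose $R$ with $\Omega\subset B_R(0)$ and $2b^3\le\varepsilon R^2$. Let $\chi_k$ be the convolution of the indicator of $B_{2R}(0)$ with the normalized Gaussian proportional to $\exp(-2bk\|x\|^2/R^2)$. It is entire and satisfies:

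- $|1-\chi_k|\le Ce^{-bk}$ on $\Omega$;
- $|\chi_k|\le e^{\varepsilon k}$ on $\mathcal T$;
- $|\chi_k|\le Ce^{(\varepsilon-b)k}$ on the part of $\mathcal T$ where $\|\operatorname{Re}z\|\ge3R$.

Let $f_k$ be the product of $f\chi_k$ with a fixed smooth cut-off function equal to $1$ on $B_{3\sqrt nR}(0)$. To estimate $\hat f_k(t)$, rotate so that $t=\|t\|e_1$. In the part of the Fourier integral over $[-3R,3R]^n$, move the path of $z_1$ to $\operatorname{Im}z_1=\varepsilon-b$. This gives

$$|\hat f_k(t)|\le Ce^{\varepsilon k}\big(e^{-(b-\varepsilon)\|t\|}+e^{-bk}\big).$$

Let $\hat g_k$ be the restriction of $\hat f_k$ to $\|t\|\le k$. Since $1/\Psi(r)\le Ce^{(2b+\varepsilon)r}$, the second part of (6.9) follows.

For $\|t\|>k$ we have $|\hat f_k|\le Ce^{-3bk/4}$. Integration by parts also gives $|\hat f_k|\le Ck^{n+1}\|t\|^{-2n-2}$. Integrating the geometric mean of these two bounds proves the first part of (6.9).

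Now let $X$ have small fill distance $h$ and separation at least $h/K$. By Lemma 2.8, data bounded by $1$ are interpolated by some $g\in F$ with $\|g\|_\infty+c_g\le e^{C_2K/h}$. By (6.2), the operator $s_X$ has uniform norm at most $e^{C_2K/h}$. Hence

$$\sup_\Omega|f-s_Xf|\le C\big(e^{C_2K/h-bk/4}+e^{3\varepsilon k-2b_0/h}\big).$$

Take $k=A/h$ with $bA/4=C_2K+b_0$, and then $\varepsilon\le b_0/(3A)$. $\square$

## 7 Special radial basis functions

For $\phi(r)=\pm r^\lambda$ with $\lambda\ge1$ not an even integer, and for $\pm r^\lambda\log r$ with $\lambda=2,4,\dots$, the exponent $D=n+\lambda$ is constant. At a fixed mesh ratio, Theorem 3.1 and Lemma 4.3 reproduce the known algebraic behaviour, with saturation at the grid order $n+\lambda$. Without separation, Theorem 5.4 applies with $\beta=0$. The number of derivatives that can be saved in (1.2) is then bounded independently of $\lambda$.

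For the Gaussian $e^{-\alpha r^2}$ we have $D(r)=r^2/(2\alpha)$. For the multiquadrics of Section 6 we have

$$D(r)=cr\,K_{\mu+1}(cr)/K_\mu(cr),\qquad\mu=(n+\lambda)/2,$$

with the modified Bessel functions $K_\mu$. Their asymptotic expansion shows $D'(r)\to c$. So (2.1) and (5.1) hold for both kernels. Moreover, $-\log\Psi(r)$ is asymptotically proportional to $r^\beta$, with $\beta=2$ for Gaussians and $\beta=1$ for multiquadrics.

**Theorem 7.1** *Let $n\ge2$, and let $\phi$ be a Gaussian or a multiquadric. Let $f\in L_2(\mathbb R^n)$ satisfy $|\hat f(t)|^2=\hat\psi(t)^{\vartheta+o(1)}$ as $\|t\|\to\infty$, with $\vartheta>0$. Let $K\ge4n$.*

*(a) If $\vartheta\ge1$, then as $h\to0$ all limit points of*

$$\frac{\log E(f;h,h/K)^2}{\log\Psi(\pi/(2h))}$$

*lie between $\min(\vartheta,2)$ and $(1-2n/K)^{-\beta}\min(\vartheta,2)$.*

*(b) If $(1-\vartheta)K^\beta>(2\pi)^\beta$, then $E(f;h,h/K)\to\infty$.*

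*(c) If $\vartheta<1-n^{-\beta/2}$, there is $\delta>0$ with the following property. For every small $h$, the points of some translate of $h\mathbb Z^n$ can be moved by at most $\exp(-\delta h^{-\beta})$ so that the $L_2$ error exceeds $\exp(\delta h^{-\beta})$.*

**Proof.** The factors $N_t^{\pm\nu}$ change the logarithms of the integrals in (1.4) by $o(h^{-\beta})$. To the same accuracy, each logarithm is that of the maximum of $\hat\psi^\vartheta m_{\sigma,\tau}$ over $\|t\|\ge1$. Up to constant factors, this maximum is

$$\Psi(\sigma)^2\ \text{ for }\vartheta\ge2,\qquad\Psi(\sigma)^\vartheta\ \text{ for }1\le\vartheta\le2,\qquad\Psi(\sigma)\Psi(\tau)^{\vartheta-1}\ \text{ for }\vartheta\le1 .$$

Since $\sigma_1=\sigma_0/(1-2n/K)\le\pi/h$ and $\tau_1=K/(2h)$, this proves (a) and (b).

For (c), take $d=h/(4n)$ and $a=h$ in Section 4. Then $G=h\mathbb Z^n$ and $\sigma_1=\pi/h$. Choose $\theta\in(0,1)$ with $(1-\vartheta)(\theta\sqrt n)^\beta>1$. For small $h$, the balls in Lemma 4.4 satisfy its hypothesis with

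$$t_0=\theta\sigma_1(1,\dots,1),\qquad r=\|t_0\|-\rho .$$

Since $\theta\sqrt n>1$, the number $\Lambda$ grows exponentially in $h^{-\beta}$, and $\eta$ is exponentially small.

Let $\tilde f$ be the piece of $f$ around $\pm t_0$, formed as in (4.7). By (4.1) and Lemma 4.4,

$$E_{G,\eta}(f)\ge\Lambda\|\tilde f\|_2/(CA^2).$$

Here $A$ is algebraic in $1/h$, and $\Lambda^2\|\tilde f\|_2^2=\Psi(\sigma_1)\Psi(r)^{\vartheta-1+o(1)}$. By the choice of $\theta$, this grows exponentially in $h^{-\beta}$. $\square$

For example, interpolate $f(x)=e^{-\alpha'\|x\|^2}$ on the plane with the kernel $e^{-\alpha r^2}$. Then $\vartheta=2\alpha/\alpha'$.

- On square grids the interpolants converge for every $\alpha'$, by [6].
- They converge for every bounded mesh ratio precisely when $\alpha'\le2\alpha$.
- For $\alpha'>4\alpha$ they diverge on exponentially small perturbations of square grids.

**Remarks.** The results have the following limits.

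- The first cut-off $\pi/(2h)$ is sharp only in the limit of large mesh ratios. The second is determined only up to a factor depending on $n$. We have not optimized the exponent $\nu$.
- The lower bounds concern the worst admissible centres, and these depend on $f$. They make no claim about random centres. The mesh ratio needed for divergence in Theorem 6.4 also depends on $f$ and may be large.
- Estimate (1.4) is an $L_2$ statement on all of $\mathbb R^n$. On bounded domains we have determined the convergence class for multiquadrics, but we have not proved a two-sided error formula.
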